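# Coresets for $k$-median clustering under Fréchet and Hausdorff distances with unrestricted centers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known coresets for $k$-median clustering of curves and point sets assume that the centers have low complexity. We study what happens without this assumption, when each of the $n$ inputs has at most $m$ points in $\mathbb R^d$ and $d\ge2$ is fixed. The three usual distances then behave very differently. The optimal size of an $\varepsilon$-coreset is linear in $m$ for the Hausdorff distance, exponential in $m$ for the discrete Fréchet distance, and $\Omega(n)$ for the continuous Fréchet distance, already for $m=4$. For the Hausdorff distance and $m=\Omega(\log(1/\varepsilon))$ we obtain sharp bounds. In the plane the optimal size is $m\cdot\min\{k^{4/3}\varepsilon^{-2},k\varepsilon^{-3}\}$ for all $k\ge2$, up to a factor $O(\log^3(1/\varepsilon))$. For $d\ge3$ it is $\Theta(m\varepsilon^{-d})$ for constant $k\ge 2$, and $\Theta(km\varepsilon^{-d-1})$ for $k\ge\varepsilon^{-d-1}$. Our coresets are subsets of the input, while the lower bounds allow arbitrary curves or point sets in the coreset.

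## 1 Introduction

Nath [Nat21] showed that $n$ curves or point sets, each with at most $m$ points in $\mathbb R^d$, have a $k$-median coreset of size independent of $n$, provided that every center has at most $l$ points. His bound grows with $l$, and it is the same for the Hausdorff, discrete Fréchet and continuous Fréchet distances. We ask whether the restriction on the centers is needed. The answer depends on the distance. Throughout, $d\ge2$ is fixed and hidden constants may depend on it.

- **Hausdorff distance** (Theorems 8 and 10). For $k\ge2$ and $m\ge 8d\log(2/\varepsilon)$, coresets need size
$$\Omega\big(km\,\varepsilon^{-d}\min\{\varepsilon^{-1},k^{1/(d+1)}\}\big).$$
In the plane we match this for every $k$, up to a factor $O(\log^3(1/\varepsilon))$. For $d\ge3$ we match it up to a constant factor when $k=O(1)$ or $k\ge\varepsilon^{-d-1}$. For the remaining $k$, a gap of $O(\sqrt m\log(1/\varepsilon))$ is left.
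- **Discrete Fréchet distance** (Theorems 8 and 11). The optimal size is $2^{\pm O(m)}\,k\,\varepsilon^{-dm\pm O(d)}$.
- **Continuous Fréchet distance** (Theorem 12). Size $\Omega(n)$ is needed, even for constant $\varepsilon$ and four-vertex curves on a line.

The parameter $l$ is a modelling choice that guards against overfitting, and one may want to choose it after the data has been compressed. A coreset for unrestricted centers serves every $l$ at once. It also serves any objective that adds a nonnegative penalty for complex centers.

**Problem definition.** Let $(Y,\mathsf d)$ be a (pseudo)metric space and let $X\subseteq Y$. An instance is a finite set $P\subseteq X$ with positive weights $\mu$. A **solution** is a nonempty set $S\subseteq Y$ of at most $k$ centers, and
$$\operatorname{cost}(P,S)=\sum_{p\in P}\mu(p)\,\mathsf d(p,S).$$
An **$\varepsilon$-coreset** is a finite set $P'\subseteq Y$ with positive weights such that $\operatorname{cost}(P',S)\in(1\pm\varepsilon)\operatorname{cost}(P,S)$ for every solution $S$. In our applications, $Y$ consists of all nonempty finite point sets or all polygonal curves in $\mathbb R^d$, and $X$ consists of those with at most $m$ points.

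**Challenges and techniques.** The well-behavedness condition of [Nat21] bounds the number of combinations of metric balls in which a center can lie. Unrestricted centers realize every combination of arbitrarily many balls (Section 6), so neither this condition nor the VC dimension gives a bound. We instead count centers up to a given precision, as seen from the inputs.

A single count is not enough, because one complex center can serve many clusters and behave independently on each. We therefore split each cluster at a radius that depends on the solution. The outer points of all clusters are analyzed together. The inner points are analyzed one cluster at a time, using the fact that a small cluster sees little of a distant center. For the Hausdorff distance, this fact follows from a concavity property inside Voronoi cells.

For the lower bounds, we build inputs that each read one bit from a center. An identity for the cost of a union of two solutions then turns any coreset into an embedding of a code into $\ell_1$. This removes the need for the coreset to be a subset of the input.

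**Related work.** Coresets for centers with at most $l$ points are given in [Nat21, BR21, BCJ+22, CDR+25]. The last of these has size $\tilde O(kdl\varepsilon^{-2}\log m)$, and [MRSS26] removes the dependence on $d$. For the Hausdorff distance, a center can be rounded to $l=O(m\varepsilon^{-d})$ grid points, so [CDR+25] implies a bound of $\tilde O(km\varepsilon^{-d-2})$ for our problem. This is the best bound we know how to derive from earlier work. We improve it by a factor of roughly $1/\varepsilon$ to $1/\varepsilon^2$, depending on $k$. The lower bound stated in [Nat21] is $\Omega(k/\varepsilon)$, for subsets of the input. Driemel et al. [DHP+26] give approximation schemes for doubling inputs and arbitrary centers. Coreset bounds for doubling metrics do not apply here, since they need the centers to lie in the doubling space.

Our algorithm is a variant of the sensitivity sampling of Langberg and Schulman [LS10]. Chaining, subtracting the distance of a cluster's anchor, and balancing two estimates come from work on Euclidean coresets [CLSS22, CLS+22, HLW24]. Hu et al. [HHLX26] also sample cluster by cluster and record a center by the smallest ball in which it matters, as we do in Section 8.1. They show that the optimal size for Euclidean $k$-median in unbounded dimension is $\tilde\Theta(\min\{k^{4/3}\varepsilon^{-2},k\varepsilon^{-3}\})$. Our planar bound is $m$ times this quantity.

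The layout of our Hausdorff lower bound, with distant copies and one center per label, follows Huang, Li and Wu [HLW24]. The discrete Fréchet construction selects a gadget in the manner of Bringmann [Bri14]. Zigzag curves like those in Theorem 12 were used in [DKS16] to show that the doubling dimension is unbounded.

Section 2 collects the tools. Section 3 describes the sample, Section 4 counts centers, and Section 5 derives the upper bounds. Section 6 proves the lower bounds. One technical proof is deferred to the appendix.

## 2 Preliminaries

Logarithms are to base 2, and $0<\varepsilon\le1/4$. We write $\mathcal B(x,T)=\{c\in Y:\mathsf d(x,c)\le T\}$. The Euclidean norm is $\|\cdot\|$, the standard basis is $e_1,\dots,e_d$, and $\operatorname{dist}(q,x)$ is the Euclidean distance from a point to a set.

**The three distances.** The Hausdorff distance is
$$\mathsf d_H(x,c)=\max\Big\{\max_{p\in x}\operatorname{dist}(p,c),\ \max_{q\in c}\operatorname{dist}(q,x)\Big\}.$$
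A *matching* of two polygonal curves walks through both vertex sequences from start to end, advancing by one vertex in one or both at each step. Its cost is the largest distance between two vertices visited together. The discrete Fréchet distance $\mathsf d_{dF}$ is the least cost of a matching. The continuous Fréchet distance $\mathsf d_F$ is defined in the same way from continuous monotone traversals.

**Geometric tools.** We use two standard facts [Mat02, Chapters 5 and 6]. First, $M$ polynomials of degree at most two in $\mathbb R^d$ have $O(M^d)$ sign patterns. Second, the Voronoi diagram of $m$ points has complexity $O(m^{\lceil d/2\rceil})$. Its cells, each clipped to a cube, can be triangulated with $O(m^{\lceil d/2\rceil})$ simplices in total.

**Probabilistic tools.** The following can be found in [BLM13]. Here $\sigma$ is a vector of independent uniform signs.

- *Symmetrization.* For independent $p_j$ and functions $f_{S,j}$,
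$$\mathbb E\sup_S\Big|\sum_j\big(f_{S,j}(p_j)-\mathbb Ef_{S,j}(p_j)\big)\Big|\le2\,\mathbb E\sup_S\Big|\sum_j\sigma_jf_{S,j}(p_j)\Big|.$$
- *Maximal inequality.* For $M$ vectors $v$ of norm at most $\beta$, we have $\mathbb E\max_v|\langle\sigma,v\rangle|\le\beta\sqrt{2\ln(2M)}$.
- *McDiarmid's inequality.* If a function of $M$ independent variables changes by at most $\beta$ when one variable changes, it exceeds its mean by $t$ with probability at most $\exp(-2t^2/(M\beta^2))$.

For an integer $\nu\ge2$, put $L_\nu=\log^2(1/\varepsilon)$ if $\nu=2$, and $L_\nu=1$ otherwise. The next lemma is a form of Dudley's chaining bound.

**Lemma 1.** *Let $\varepsilon\le\rho_0\le1$, $a\ge0$ and $b\ge1$. Let $V$ be a family of vectors of norm at most $\beta\rho_0$. Suppose that for every $\delta\in[\varepsilon,\rho_0]$, the family splits into at most $\exp(a\delta^{-\nu}+b)$ classes, each of Euclidean diameter at most $\beta\delta$ and $\ell_1$-diameter $O(\delta)$. Then*
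$$\mathbb E\sup_{v\in V}|\langle\sigma,v\rangle|=O\Big(\varepsilon+\beta\sqrt{L_\nu a\,\varepsilon^{2-\nu}+b}\Big).$$

*Proof.* For $\delta=\varepsilon,2\varepsilon,4\varepsilon,\ldots\le\rho_0$, let $v_\delta$ be a fixed representative of the class of $v$. Put $v_\delta=0$ for the first such value above $\rho_0$. Then $v=(v-v_\varepsilon)+\sum_\delta(v_\delta-v_{2\delta})$. The first term has $\ell_1$-norm $O(\varepsilon)$. The term for $\delta$ has norm at most $3\beta\delta$ and takes at most $\exp(2a\delta^{-\nu}+2b)$ values. By the maximal inequality it contributes $O(\beta\sqrt{a\delta^{2-\nu}}+\beta\delta\sqrt b)$. Summing over $\delta$ gives the claim. ∎

## 3 Sensitivity sampling with unrestricted centers

Choose at most $k$ **anchors** in $P$ whose cost $\Delta$ is at most $\alpha=O(1)$ times the cost of every solution. The best choice has $\alpha\le2$, since moving each center to its nearest input at most doubles the cost. If $\Delta=0$, the weighted anchors form an exact coreset, so assume $\Delta>0$.

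Assign each input $p$ to its nearest anchor, and let $r_p$ be its distance to that anchor. Replace a cluster of cost $\Delta'$ by $\max\{1,\lceil k\Delta'/\Delta\rceil\}$ copies that share its weights equally, and regard the copies as disjoint. This gives at most $2k$ **parts** $P_i$. Part $P_i$ has an anchor $a_i$, weight $\mu_i$ and cost $\Delta_i\le\Delta/k$.

From each part draw $N$ independent samples, with probabilities
$$\pi_i(p)=\mu(p)\Big(\frac{r_p}{2\Delta_i}+\frac1{2\mu_i}\Big),$$
or $\pi_i(p)=\mu(p)/\mu_i$ if $\Delta_i=0$. A sample $p_j$ from $P_i$ gets weight $w_j=\mu(p_j)/(N\pi_i(p_j))$. Let $P'$ be the weighted sample, and write $r_j=r_{p_j}$. Every outcome satisfies
$$w_j\le\frac{2\mu_i}N,\qquad w_jr_j\le\frac{2\Delta_i}N\le\frac{2\Delta}{kN}.\tag{1}$$

**Inner and outer points.** Fix $\rho\in[\varepsilon,1]$. For a solution $S$ and $p\in P_i$, define
$$R_i=\mathsf d(a_i,S),\qquad g_S(p)=\mathsf d(p,S)-R_i,\qquad\Phi(S)=\Delta+\sum_i\mu_iR_i.$$
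Note that $|g_S(p)|\le r_p$. Call $p$ **inner** for $S$ if $r_p\le\rho R_i$, and **outer** otherwise. Write $g_S=g_S^{\rm in}+g_S^{\rm out}$, where the two terms are supported on the inner and outer points respectively.

For a function $f$, let $\operatorname{err}_i(f)$ be its weighted sum over the samples from $P_i$ minus its weighted sum over $P_i$. This has mean zero. Put
$$E_0=\sup_S\frac{|\sum_i\operatorname{err}_i(g_S^{\rm out})|}{\Phi(S)},\qquad E_i=\frac{|\operatorname{err}_i(1)|}{\mu_i}+\sup_{S:\,R_i>0}\frac{|\operatorname{err}_i(g_S^{\rm in})|}{\mu_iR_i}\quad(i\ge1).$$

**Lemma 2.** *For every solution $S$,*
$$|\operatorname{cost}(P',S)-\operatorname{cost}(P,S)|\le(2\alpha+1)\big(E_0+\max_{i\ge1}E_i\big)\operatorname{cost}(P,S).$$

*Proof.* The difference of the costs is $\sum_i\big(R_i\operatorname{err}_i(1)+\operatorname{err}_i(g_S^{\rm in})+\operatorname{err}_i(g_S^{\rm out})\big)$. If $R_i=0$, then $g_S^{\rm in}$ vanishes on $P_i$. So the difference is at most $(E_0+\max_iE_i)\Phi(S)$ in absolute value. By the triangle inequality, $\Phi(S)\le2\Delta+\operatorname{cost}(P,S)$. ∎

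## 4 Entropy of the space of centers

For $\rho\in(0,\infty]$ and $\delta\in(0,1]$, let $H(\rho,\delta)$ be the least number with the following property. For all $x\in X$ and $T>0$, the ball $\mathcal B(x,T)$ can be partitioned into at most $\exp H(\rho,\delta)$ classes so that any $c,c'$ in one class satisfy
$$|\mathsf d(y,c)-\mathsf d(y,c')|\le\delta\max\{T,\mathsf d(x,y)\}\quad\text{for all }y\in X\text{ with }\mathsf d(x,y)\le\rho T.\tag{2}$$
Thus $H(\infty,\delta)$ measures what all inputs together can see of a center. For small $\rho$, $H(\rho,\delta)$ measures what one small cluster can see. In the next three proofs we scale so that $T=1$.

**Lemma 3.** *For the Hausdorff distance, $H(\infty,\delta)=O(m\delta^{-d})$.*

*Proof.* Every $c\in\mathcal B(x,1)$ lies in the union of the unit balls around the points of $x$. This union meets $O(m\delta^{-d})$ cells of a grid with cell diameter $\delta$. Classify $c$ by the set of cells it meets. Two sets in one class are at Hausdorff distance at most $\delta$. ∎

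**Lemma 4.** *For the Hausdorff distance and $\delta\le\rho\le1$,*
$$H(\rho,\delta)=O\big(m^{\lceil d/2\rceil}(\rho/\delta)^d\log^d(2/\delta)\big).$$

*Proof.* We describe $c\in\mathcal B(x,1)$ by this many bits, so that $\mathsf d_H(y,c)$ is determined up to $O(\delta)$ for all $y\in\mathcal B(x,\rho)$. Rescaling $\delta$ then proves the lemma.

First record $R$, the value $\mathsf d_H(x,c)$ rounded down to a multiple of $\delta$. Then $\mathsf d_H(y,c)\in[R-2\rho,R+2\rho]$. Let $[t]$ denote the point of this interval nearest to $t$. We have
$$\mathsf d_H(y,c)=\max\Big\{\max_{p\in y}\,[\operatorname{dist}(p,c)],\ \max_{q\in c}\,[\operatorname{dist}(q,y)]\Big\}.$$

For the first term, take a $\delta$-net of the balls of radius $\rho$ around the points of $x$. Record $[\operatorname{dist}(p,c)]$ to precision $\delta$ at each net point. This takes $O(m(\rho/\delta)^d\log(2/\delta))$ bits.

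For the second term, we partition the $(R+\delta)$-neighborhood of $x$ into regions on which $q\mapsto[\operatorname{dist}(q,y)]$ varies by $O(\delta)$ for every $y$. We then record which regions meet $c$, at one bit per region. If $R<8\rho$, a grid gives $O(m(\rho/\delta)^d)$ such regions. So assume $R\ge8\rho$.

Clip the Voronoi cell of each $a\in x$ to the cube $a+[-2R,2R]^d$, and triangulate. Consider one of the $O(m^{\lceil d/2\rceil})$ simplices $\Sigma$, with site $a$ and barycentric coordinates $\lambda_0,\dots,\lambda_d$. Put $t=\delta/\rho$. Cut $\Sigma$ by

- the hyperplanes $\lambda_i+\delta=\delta(1+t)^j$ that meet it, for integers $j\ge0$, and
- the spheres around $a$ of radius $R+j\delta$, for integers $j$ with $|j\delta|\le4\rho$.

There are $M=O((\rho/\delta)\log(2/\delta))$ surfaces. Our regions in $\Sigma$ are their $O(M^d)$ sign classes.

To see that these regions work, fix $y$. On $\Sigma$ we have $\operatorname{dist}(q,x)=\|q-a\|=O(R)$, and $\operatorname{dist}(q,y)$ differs from this by at most $\rho$. Hence
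$$F(q)=\operatorname{dist}(q,y)^2-\|q-a\|^2$$
is $O(R)$-Lipschitz on $\Sigma$ and satisfies $|F|=O(\rho R)$ there. It is also concave, being a minimum of affine functions.

Let $q,q'$ lie in one region. Replace each barycentric coordinate $\lambda_i$ by $(\lambda_i+\delta)/(1+(d+1)\delta)$. This moves the points by $O(\delta)$, to points $\tilde q,\tilde q'\in\Sigma$ whose coordinates agree within a factor $1+t$. Therefore $\tilde q=(1-t)\tilde q'+tq''$ for some $q''\in\Sigma$. Concavity gives $F(\tilde q)\ge F(\tilde q')-O(t\rho R)$. By symmetry and the Lipschitz bound,
$$|F(q)-F(q')|=O(\delta R).$$

If $\|q-a\|$ and $\|q'-a\|$ are both at most $R-3\rho$, or both at least $R+3\rho$, then $[\operatorname{dist}(q,y)]=[\operatorname{dist}(q',y)]$. Otherwise they differ by at most $\delta$ and are at least $R-4\rho$. In that case $\operatorname{dist}(q,y)$ and $\operatorname{dist}(q',y)$ are at least $3R/8$, and their squares differ by $O(\delta R)$. So they differ by $O(\delta)$. ∎

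**Lemma 5.** *For the discrete Fréchet distance, $H(\infty,\delta)\le2^{O(m)}\delta^{-dm}\log^2(2/\delta)$.*

*Proof.* Since $\mathsf d(c,c')\le2$, condition (2) is automatic when $\mathsf d(x,y)\ge2/\delta$. For $D=1,2,4,\ldots\le4/\delta$, the set $X\cap\mathcal B(x,D)$ has a $(\delta D/8)$-net of size $2^{O(m)}\delta^{-dm}$ (cf. [FFK20]). To see this, pad a curve to $m$ vertices and choose a matched vertex of $x$ for each of them. The choices are monotone, so there are at most $4^m$ possibilities. Then round each vertex to one of $O(\delta^{-d})$ grid points.

Classify $c$ by its distances to all net curves, rounded down to multiples of $\delta D/4$. Each distance takes $O(\log(2/\delta))$ bits. If $\max\{1,\mathsf d(x,y)\}\in(D/2,D]$, the left side of (2) is at most $\delta D/2$. ∎

**From entropy to sampling error.** The following theorem holds in any metric space. It is proved in the appendix.

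**Theorem 6.** *Let $\nu\ge2$ be an integer, $h\ge1$, $h'\ge0$ and $\rho\in[\varepsilon,1]$. Suppose that*

1. *$H(\infty,\delta)\le h\delta^{-\nu}$ for all $\delta\in[\varepsilon,1]$, and*
2. *either $\rho=\varepsilon$, or $H(\rho,\delta)\le h'(\rho/\delta)^\nu$ for all $\delta\in[\varepsilon,\rho]$.*

*If $N\ge L_\nu\,\varepsilon^{-\nu}(h/\rho+kh'\rho^\nu)$, then $\mathbb EE_i=O(\varepsilon)$ for all $i\ge0$, with an absolute constant.*

## 5 Computing coresets

The algorithm computes the anchors, forms the parts, and returns the sample $P'$ of Section 3.

**Theorem 7.** *Under the assumptions of Theorem 6, $P'$ is an $O(\varepsilon)$-coreset with positive probability, and it has at most $2kN$ points. If also $N\ge\varepsilon^{-2}\log(4k)$, the probability is at least $1/2$.*

*Proof.* Call $E_i$ *good* if it exceeds its mean by at most $6\varepsilon$. By Lemma 2 and Theorem 6, it suffices that all $E_i$ are good.

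By (1), replacing one sample changes $E_0$ by at most $4/(kN)$, and changes $E_i$ for $i\ge1$ by at most $6/N$. By McDiarmid's inequality, $E_0$ is bad with probability at most $\exp(-2\varepsilon^2kN)$. Each other $E_i$ is bad with probability at most $\exp(-2\varepsilon^2N)$. A union bound gives the second claim.

For the first claim, note that $\varepsilon^2N\ge4$ and that the $E_i$ with $i\ge1$ are independent. They are all good with probability at least $(1-e^{-8})^{2k}$. This exceeds $e^{-8k}$, which bounds the probability that $E_0$ is bad. ∎

**Theorem 8.** *Under the Hausdorff distance, every instance has an $\varepsilon$-coreset $P'\subseteq P$ of size*
$$O\Big(L_d\,km\,\varepsilon^{-d}\min\Big\{\varepsilon^{-1},\ k,\ \big(km^{\lceil d/2\rceil-1}\big)^{1/(d+1)}\log(1/\varepsilon)\Big\}\Big).$$
*Under the discrete Fréchet distance with $m\ge2$, every instance has one of size $2^{O(m)}k\,\varepsilon^{-dm-1}\log^2(1/\varepsilon)$.*

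*Proof.* We apply Theorem 7 and rescale $\varepsilon$ by a constant. For the Hausdorff distance, take $\nu=d$ and $h=O(m)$ by Lemma 3. The three terms of the minimum come from three choices.

- Take $\rho=\varepsilon$ and $h'=0$.
- Take $\rho=1$ and $h'=h$. This is valid because $H(1,\delta)\le H(\infty,\delta)$.
- Let $1/\rho$ be the third term, and take $h'=O(m^{\lceil d/2\rceil}\log^d(1/\varepsilon))$ by Lemma 4. Then $kh'\rho^d=O(m/\rho)$. If this $\rho$ is less than $\varepsilon$, the first term is smaller anyway.

For the discrete Fréchet distance, take $\rho=\varepsilon$, $h'=0$, $\nu=dm$ and $h=2^{O(m)}\log^2(1/\varepsilon)$ by Lemma 5. ∎

**Running time.** The anchors come from any constant-factor approximation for $k$-median with centers in $P$. After that, the sampling probabilities need $nk$ distances between inputs, each computable in $O(m^2)$ time. No complex center is ever handled. Raising the success probability to $1/2$ adds at most $O(k\varepsilon^{-2}\log(2k))$ points.

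## 6 Lower bounds on coreset size

In this section all inputs have unit weight, and the coreset is an arbitrary weighted subset of $Y$.

Call a finite set $Z\subseteq X$ **$(j,\gamma)$-shattered** if there is $\theta\in[0,2-\gamma]$ such that, for every $B\subseteq Z$, some set $S_B$ of at most $j$ centers satisfies
$$\mathsf d(z,S_B)=\begin{cases}\theta+\gamma&z\in B,\\ \theta&z\in Z\setminus B.\end{cases}$$
The union of $t$ sufficiently distant translates of such a set is $(tj,\gamma)$-shattered.

**Lemma 9.** *Let $Z$ be $(j,\gamma)$-shattered with $\gamma\ge160\varepsilon$, and let $G\ge1$ be an integer. Suppose that $Z$ is covered by $b$ balls of radius $2/G$, and that $2j+(G-1)b\le k$. Then every $\varepsilon$-coreset for the union of $G$ sufficiently distant translates of $Z$ has at least $G|Z|/24$ points.*

*Proof.* Let $W$ be the finite set consisting of $Z$, all centers in the sets $S_B$, and the centers of the cover. Let $\Lambda$ be its diameter, and put $D=8\Lambda/\varepsilon$. Take translates $W_1,\dots,W_G$ at pairwise distance more than $2D+\Lambda$, and let $Z_g\subseteq W_g$ be the translate of $Z$. Given a coreset $P'$, let $P'_g$ be the set of its points within distance $D$ of $W_g$. These sets are disjoint, so it suffices to show that $|P'_g|\ge|Z|/24$.

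Fix $g$, and identify $W_g$ with $W$. Let $S$ be of the form $S_B$ or $S_B\cup S_{B'}$. Complete $S$ to a solution by adding the cover centers of all other translates. This uses at most $k$ centers. Its cost on the input is at most $2|Z|+(G-1)|Z|\cdot2/G\le4|Z|$. Its cost on $P'$ differs from this by at most $4\varepsilon|Z|$.

We track how these costs depend on $S$. The points of $Z_g$ and $P'_g$ are served by $S$. For $g'\ne g$, the points of $Z_{g'}$ and $P'_{g'}$ are served by the fixed centers in $W_{g'}$. The remaining coreset points are farther than $D$ from all centers, so their total weight is at most $8|Z|/D$. Their contribution therefore varies by at most $8\Lambda|Z|/D=\varepsilon|Z|$. Hence, for a number $K$ independent of $S$,
$$|\operatorname{cost}(P'_g,S)-\operatorname{cost}(Z_g,S)-K|\le5\varepsilon|Z|.\tag{3}$$

Let $w$ denote the coreset weights, and put $u_B=(w(y)\,\mathsf d(y,S_B))_{y\in P'_g}$. Since $|s-t|=s+t-2\min\{s,t\}$,
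$$\|u_B-u_{B'}\|_1=\operatorname{cost}(P'_g,S_B)+\operatorname{cost}(P'_g,S_{B'})-2\operatorname{cost}(P'_g,S_B\cup S_{B'}).$$
The same combination of costs on $Z_g$ equals $\gamma|B\triangle B'|$. By (3), the two differ by at most $20\varepsilon|Z|\le\gamma|Z|/8$.

By the Gilbert–Varshamov bound, there are at least $e^{|Z|/8}$ subsets of $Z$ with pairwise symmetric differences of size at least $|Z|/4$. Their vectors $u_B$ have pairwise $\ell_1$-distances in $[\gamma|Z|/8,\,9\gamma|Z|/8]$. Comparing volumes of $\ell_1$-balls in dimension $|P'_g|$ gives $e^{|Z|/8}\le19^{|P'_g|}$. So $|P'_g|\ge|Z|/24$. ∎

**Theorem 10.** *Let $k\ge2$, $\varepsilon\le1/640$, $\kappa=\min\{\varepsilon^{-1},k^{1/(d+1)}\}$ and $m\ge8d\log(2\kappa)$. Under the Hausdorff distance, there is an instance for which every $\varepsilon$-coreset has size $\Omega(km\kappa\,\varepsilon^{-d})$.*

*Proof.* Put $\gamma=160\varepsilon\le1/4$, and
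$$G=\max\Big\{1,\big\lfloor\min\{1/\gamma,(k/3)^{1/(d+1)}\}\big\rfloor\Big\},\qquad J=G^{d+1}.$$
Then $G=\Omega(\kappa)$ and $G\le\kappa$. Fix $J$ distinct **labels** in $\{0,1\}^\ell$, where $\ell=\lceil\log J\rceil+1\le m/2$.

We use $\ell$ *label sites* and $M=\lfloor m/(4d)\rfloor=\Omega(m)$ *probe sites*. These are points of $\mathbb R^d$ at pairwise distance at least 10, and coordinates below are relative to the site. Every set we build has points at every site, all within distance 2 of it. So the Hausdorff distance is the maximum of the Hausdorff distances at the sites. Let
$$V=\{\pm e_1,\dots,\pm e_d\},\qquad U=(2\gamma\mathbb Z)^d\cap[0,1/(2d)]^d.$$

*Inputs.* For each probe site $s$, each $u\in U$ and each label $\beta$, the input $z(s,u,\beta)$ consists of

- $u+V$ at probe site $s$,
- $u+(1-\gamma)V$ at every other probe site, and
- the point $\gamma\beta_ie_1$ at label site $i$, for each $i$.

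It has $2dM+\ell\le m$ points. Let $Z_0$ be the set of these inputs, so that $|Z_0|=\Omega(Jm\varepsilon^{-d})$.

*Centers.* For $B\subseteq Z_0$ and a label $\beta$, the center $c(\beta,B)$ consists of

- $V\cup\{u\in U:z(s,u,\beta)\in B\}$ at each probe site $s$, and
- at label site $i$, the point $e_1$ if $\beta_i=1$, and the point $-(1-\gamma)e_1$ if $\beta_i=0$.

*Distances.* At a label site, the distance between an input and a center is $1-\gamma$ if their bits agree, and $1$ otherwise.

At a probe site the input is $u+\lambda V$, with $\lambda\in\{1,1-\gamma\}$. For $v\in V$, the points $v$ and $u+\lambda v$ are within $\|u\|+\gamma\le1-\gamma$ of each other. It remains to consider a center point $q\in U$. Put $t=\|q-u\|_\infty\le1/(2d)$. Then $\|q-u\|^2\le dt^2\le\lambda t$, and so
$$\operatorname{dist}(q,u+\lambda V)^2=\lambda^2-2\lambda t+\|q-u\|^2\le(\lambda-t/2)^2.$$
This distance equals $\lambda$ if $q=u$. If $q\ne u$, then $t\ge2\gamma$ and the distance is at most $1-\gamma$.

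Consequently, the distance from $z=z(s,u,\beta)$ to $c(\beta',B)$ is $1-\gamma$ if $\beta'=\beta$ and $z\notin B$, and is $1$ otherwise. Taking one center for each label shows that $Z_0$ is $(J,\gamma)$-shattered.

*Cover.* Two inputs with grid points $u$ and $u'$ are at distance at most $\|u-u'\|+\gamma$, whatever their sites and labels. Cut the cube $[0,1/(2d)]^d$ into $G^d$ equal subcubes. Since $\gamma\le1/G$, this shows that $Z_0$ is covered by $G^d$ balls of radius $2/G$.

Finally, let $Z$ be the union of $\tau=\max\{1,\lfloor k/(3J)\rfloor\}$ distant translates of $Z_0$. Apply Lemma 9 with $j=\tau J$ and $b=\tau G^d$. For $k\ge3$ we have $2j+(G-1)b\le3\tau J\le k$. For $k=2$ we have $G=j=1$, and the condition holds as well. Since $\tau J=\Omega(k)$, the coreset has size $\Omega(G\tau Jm\varepsilon^{-d})=\Omega(km\kappa\varepsilon^{-d})$. ∎

**Theorem 11.** *Let $k\ge2$, $m\ge5$ and $\varepsilon\le1/3200$. Under the discrete Fréchet distance, there is an instance for which every $\varepsilon$-coreset has size at least $2^{-O(m)}k\,\varepsilon^{-d(m-4)+1}$.*

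*Proof.* Put $\gamma=160\varepsilon\le1/20$, $s=m-2$ and $f_i=(-1)^ie_1$. Consider tuples $v=(v_1,\dots,v_s)$ of points of $(2\gamma\mathbb Z)^d$ with $\|v_i\|\le1/20$ and $v_1=v_s=0$. The sum $\sum_i\langle f_i,v_i\rangle$ takes at most $m/\gamma$ values. Keep only the tuples with the most frequent value. At least $2^{-O(m)}\varepsilon^{-d(m-4)+1}$ tuples remain.

Let $o$ be the origin and $y_i(v)=\frac65f_i+v_i$. The input for $v$ is the curve
$$z(v)=\langle o,y_1(v),\dots,y_s(v),o\rangle.$$
Given a set $B$ of tuples, put $r_v=1+\gamma$ for $v\in B$, and $r_v=1$ otherwise. Let
$$U_i=\{f_i\}\cup\{\tfrac45f_i\pm\tfrac35e_j:2\le j\le d\}.$$
The **gadget** of $v$ consists of $s$ consecutive runs, where run $i$ lists the points $y_i(v)-r_vu$ for $u\in U_i$. The center $c_B$ lists all gadgets, with a vertex $o$ before and after each one.

We claim that $\mathsf d_{dF}(z(v),c_B)=r_v$. Every vertex of $c_B$ has norm at most $\sqrt{13}/5+1/10<1$. So we can match $y_i(v)$ to run $i$ of its own gadget, and everything else to the two endpoints of $z(v)$. This has cost $r_v$.

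Conversely, take a matching of cost less than $1+\gamma$. Points of run $i$ have positive inner product with $f_i$. Hence $y_i(v)$ is at distance at least $1.15$ from $o$ and from every run of the opposite parity. It follows that $y_1(v),\dots,y_s(v)$ are matched inside a single gadget, say that of $v'$, and to consecutive runs. There are only $s$ runs, so $y_i(v)$ is matched within run $i$, and to all of it when $1<i<s$. The cost is therefore at least
$$r_{v'}+\max_{1<i<s}\ \max_{u\in U_i}\ \langle u,v_i-v'_i\rangle.$$

Suppose that $v'\ne v$. The numbers $\langle f_i,v_i-v'_i\rangle$ are multiples of $2\gamma$ with sum zero. Either one of them is at least $2\gamma$, or they all vanish and some other coordinate differs by at least $2\gamma$. In both cases the maximum is at least $6\gamma/5$, a contradiction. So $v'=v$, and the cost is at least $r_v$.

The inputs are thus $(1,\gamma)$-shattered. Apply Lemma 9 with $G=1$ to the union of $\lfloor k/2\rfloor$ distant translates. ∎

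**Theorem 12.** *Let $k\ge2$ and $\varepsilon\le1/160$. For every $n$, there are $n$ four-vertex curves on a line for which every $\varepsilon$-coreset under the continuous Fréchet distance has size at least $n/24$.*

*Proof.* Let $z_j=\langle0,\,10j+2,\,10j-2,\,10n+10\rangle$ for $j=1,\dots,n$. For $B\subseteq\{1,\dots,n\}$, let $c_B$ run from $0$ to $10n+10$, with a zigzag $\langle10i+1,10i-1\rangle$ for each $i\notin B$ in increasing order.

If $\mathsf d_F(z_j,c_B)\le r$, then $c_B$ visits a point at or above $10j+2-r$, and later a point at or below $10j-2+r$. Since $c_B$ never moves back by more than 2, we get $r\ge1$. If $j\in B$, then $c_B$ never passes from above $10j$ to below it, so $r\ge2$.

Both bounds are attained. Outside the zigzags, move the two curves together. While $c_B$ makes a zigzag at $i\ne j$, let $z_j$ wait at $10i$, at cost 1. If $j\notin B$, traverse the two zigzags at $j$ together, at cost 1. If $j\in B$, let $c_B$ wait at $10j$, at cost 2.

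So the curves are $(1,1)$-shattered, and Lemma 9 applies with $G=1$. ∎

**Remark on $k=1$.** The three bounds also hold for $k=1$ if the coreset $P'$ must be a subset of the input. Take a single $(1,\gamma)$-shattered set $Z$ from the relevant proof. The solutions $S_\emptyset$ and $S_{Z\setminus P'}$ have the same cost on $P'$. Hence $\gamma|Z\setminus P'|\le4\varepsilon|Z|$, and $P'$ contains most of $Z$.

## 7 Conclusion

Restricting the complexity of the centers plays a different role for each distance. For the Hausdorff distance it can be dropped at a cost that is linear in $m$ and polynomial in $1/\varepsilon$. For the discrete Fréchet distance, dropping it has a cost exponential in $m$. For the continuous Fréchet distance, coresets of sublinear size do not exist without it.

Some questions remain. For $d\ge3$ and intermediate $k$, our Hausdorff bounds differ by a power of $m$ that comes from the complexity of Voronoi diagrams. Does this complexity really affect the optimal size? Are the logarithmic factors in the plane necessary? What is the optimal size when $k$ is large and $m$ is too small to hold the labels of Theorem 10?

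## 8 Appendix

We prove Theorem 6. For each ball and each $\delta$, fix partitions as in the definition of $H$. The assumption on $N$ implies $N\ge\varepsilon^{-2}\log(1/\varepsilon)/\rho$. Since $\rho\ge\varepsilon$ and $\log(N/\varepsilon)/N$ decreases with $N$, it follows that
$$\frac{\log(N/\varepsilon)}{\rho N}=O(\varepsilon^2).\tag{4}$$

### 8.1 Proof of Theorem 6 for $E_0$

By (1), $|\sum_i\operatorname{err}_i(g_S^{\rm out})|\le3\Delta$. So solutions with $\Phi(S)>\Delta/\varepsilon$ contribute at most $3\varepsilon$ to $E_0$, and we discard them. For the others, let $\phi(S)$ be the largest number of the form $2^t\Delta$, with $t$ an integer, that is at most $\Phi(S)$. By symmetrization, it suffices to fix the sample and show that $\mathbb E\sup_S|\langle\sigma,v_S\rangle|=O(\varepsilon)$, where
$$v_S=\big(w_j\,g_S^{\rm out}(p_j)/\phi(S)\big)_j.$$
By (1), $\|v_S\|\le\sqrt{8/(kN)}$.

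**Records.** Fix $\delta\in[\varepsilon,1]$ and a solution $S$. For an outer sample $p_j$ from part $P_i$, put $u_j=r_j+R_i$. Then $0<r_j\le u_j\le2r_j/\rho$. Choose a center of $S$ nearest to $p_j$ and a center nearest to $a_i$, and say that these centers *serve* $j$. Both lie in $\mathcal B(p_j,u_j)$.

For each center $c$ that serves some sample, choose among the indices it serves an index $j$ with the least $u_j$. Let $T$ be the number of the form $2^tr_j$ in $[u_j,2u_j)$. The **tag** of $c$ consists of $j$, $T$, and the class of $c$ in the partition of $\mathcal B(p_j,T)$ for $H(\infty,\delta)$. The **record** of $S$ consists of $\phi(S)$, the set of outer samples, and the set of tags.

There are $O(\log(1/\varepsilon))$ values of $\phi(S)$. In each part the outer samples are determined by a threshold on $r_j$, so there are at most $(N+1)^{2k}$ sets of outer samples. The number of possible tags is at most
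$$M=2kN\big(3+\log(1/\rho)\big)\exp(h\delta^{-\nu}).$$
Hence there are at most $(eM/k)^k$ sets of at most $k$ tags. In total, the number of records is at most
$$\exp\big(kh\delta^{-\nu}+O(k\log(N/\varepsilon))\big).$$

**Solutions with equal records.** Let $S$ and $S'$ have the same record, and write $u_j,u'_j$ for their respective quantities. Let $p_j$ be an outer sample from $P_i$, and let $y\in\{p_j,a_i\}$. Let $c\in S$ be the chosen center nearest to $y$, and let its tag have index $j_0$ and radius $T$.

By the choice of $j_0$ we have $u_{j_0}\le u_j$. Therefore $T\le2u_j$, and
$$\mathsf d(p_{j_0},y)\le\mathsf d(p_{j_0},c)+\mathsf d(c,y)\le2u_j.$$
Some center of $S'$ has the same tag as $c$, so (2) gives $\mathsf d(y,S')\le\mathsf d(y,S)+2\delta u_j$. Exchanging $S$ and $S'$ gives the reverse inequality with $u'_j$. Hence
$$|g_S(p_j)-g_{S'}(p_j)|\le2\delta(u_j+u'_j).$$

By (1), $\sum_jw_ju_j\le2\Phi(S)\le4\phi(S)$, and likewise for $S'$. Thus $\|v_S-v_{S'}\|_1\le16\delta$. From $u_j,u'_j\le2r_j/\rho$ and (1), we also get $\|v_S-v_{S'}\|_\infty\le16\delta/(\rho kN)$. Together these give
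$$\|v_S-v_{S'}\|\le\frac{16\delta}{\sqrt{\rho kN}}.$$

Lemma 1, with $\rho_0=1$ and $\beta=16/\sqrt{\rho kN}$, now yields
$$\mathbb E\sup_S|\langle\sigma,v_S\rangle|=O\left(\varepsilon+\sqrt{\frac{L_\nu h\,\varepsilon^{2-\nu}+\log(N/\varepsilon)}{\rho N}}\right).$$
This is $O(\varepsilon)$ by the assumption on $N$ and (4).

### 8.2 Proof of Theorem 6 for $E_i$, $i\ge1$

By (1), the variance of $\operatorname{err}_i(1)/\mu_i$ is at most $4/N\le\varepsilon^2$. This bounds the first term of $E_i$. If $\rho=\varepsilon$, then $|g_S^{\rm in}|\le\varepsilon R_i$ on $P_i$, so the second term is at most $3\varepsilon$. We may therefore assume the bound on $H(\rho,\delta)$.

For a solution with $R_i>0$, let $T$ be the power of two in $[3R_i,6R_i)$. By symmetrization, it suffices to fix the $N$ samples from $P_i$ and consider the vectors
$$v_S=\big(w_j\,g_S^{\rm in}(p_j)/(\mu_iT)\big)_j.$$
By (1), $\|v_S\|\le2\rho/\sqrt N$. If no inner sample has $r_j>\varepsilon T$, then $\|v_S\|_1\le2\varepsilon$, and we discard $S$. For every other solution, $T\in[r_j,r_j/\varepsilon]$ for some $j$. So $T$ takes $O(N\log(1/\varepsilon))$ values.

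Fix $\delta\in[\varepsilon,\rho]$, and use the partition of $\mathcal B(a_i,T)$ for $H(\rho,\delta)$. The record of $S$ now consists of $T$, the set of inner samples, and the set of classes that contain a center of $S$. The number of records is at most
$$\exp\big(kh'\rho^\nu\delta^{-\nu}+O(\log(N/\varepsilon))\big).$$

Let $S$ and $S'$ have the same record, and let $y$ be $a_i$ or an inner sample. Then $\mathsf d(a_i,y)\le\rho T$. The center of $S$ nearest to $y$ is within $R_i+2\mathsf d(a_i,y)\le T$ of $a_i$, and the same holds for $S'$. By (2), $|\mathsf d(y,S)-\mathsf d(y,S')|\le\delta T$. So corresponding entries of $v_S$ and $v_{S'}$ differ by at most $4\delta/N$.

Lemma 1, with $\rho_0=\rho$ and $\beta=4/\sqrt N$, gives
$$\mathbb E\sup_S|\langle\sigma,v_S\rangle|=O\left(\varepsilon+\sqrt{\frac{L_\nu kh'\rho^\nu\varepsilon^{2-\nu}+\log(N/\varepsilon)}N}\right)=O(\varepsilon).$$
This completes the proof of Theorem 6. ∎
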